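# A Scale-Free Regret Bound Against Every Regularizer for Sparse Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, when gradients are sparse, a single scale-free algorithm nearly matches the regret bound of every regularizer at once. For each compact convex set $K\subset\mathbb R^D$, there is an algorithm whose regret on $s$-sparse gradients is at most $O(\sqrt s\log^{3/2}D)$ times the smallest range-plus-stability bound of Follow the Regularized Leader (FTRL), with the regularizer chosen in hindsight. The algorithm is told neither $s$, nor the horizon, nor any bound on the gradients. For $s\le D^{1/4}$, a factor $\Omega(\sqrt{s\log D})$ is necessary on some sets, even against diagonal quadratic regularizers. Dual averaging with non-decreasing diagonal denominators, including MADGRAD without momentum, can lose a polynomial factor already at $s=1$. Our algorithm is defined by a minimax rule, and we do not claim that it is computationally efficient.

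## 1 Introduction

The guarantee of FTRL depends on its regularizer, and the best regularizer depends on gradients that have not yet been seen. AdaGrad (Duchi et al. [2011]) and MADGRAD (Defazio and Jelassi [2021]) respond by tuning a diagonal quadratic online, but their dual averaging analyses put a known gradient bound into the denominator. Following Orabona and Pál [2015], Manjunath sought a scale-free MADGRAD bound that needs no gradient bound and holds on an arbitrary convex set, and left momentum to future work. That analysis treats each coordinate separately, as is appropriate for products of intervals. We do not rely on it.

We pursue the goal behind these works. Given only a bounded feasible set, can an algorithm do without all prior knowledge of the gradients, including which norm and regularizer suit them?

Known answers require special structure. McMahan and Streeter [2010] compete with the best quadratic regularizer on boxes (diagonal quadratics) and ellipsoids, and leave arbitrary feasible sets open. Gupta et al. [2017] and Xie et al. [2025] treat structured families of preconditioners, and Cutkosky [2020] allows an increasing sequence of norms. Foster, Rakhlin and Sridharan [2017] obtain data-dependent bounds that scale with the unconditional martingale difference constant of the norm. Model selection (Foster, Kale, Mohri and Sridharan [2017]) pays the square root of the logarithm of the number of candidates. This is polynomial in $D$ even for a grid of diagonal quadratics.

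We prove that it suffices to pay for describing *one gradient*, however many candidate regularizers there are. On every compact convex $K$, one scale-free algorithm satisfies

$$\mathrm{Regret}_T\le C\log^{3/2}D\,\sqrt{\Big(\sup_K\psi-\inf_K\psi\Big)\sum_{t=1}^T\|g_t\|_0\,\|g_t\|_*^2}$$

simultaneously for all gradient sequences, all norms, and all regularizers $\psi$ that are 1-strongly convex in that norm. Here $\|g\|_0$ counts non-zero entries. To our knowledge, no factor subpolynomial in $D$ was known on arbitrary sets, even for 1-sparse gradients and diagonal quadratics.

Theorem 1 also covers regularizers that are not strongly convex, and linear models on a known finite set of possibly dense features. It implies near-minimax regret for all bounded symmetric sets of sparse gradients at once, and a last-iterate bound with MADGRAD's form of momentum. Theorem 2 shows that the dependence on sparsity is optimal up to a logarithm when $s\le D^{1/4}$. Theorem 3 shows that no non-decreasing diagonal denominator gives dual averaging this guarantee.

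We define the benchmark and the algorithm in Section 2, instantiate the algorithm in Section 3, and prove the bounds in Section 4.

## 2 Algorithm Details

### 2.1 Algorithm Comparison

Let $D\ge2$, and let $K\subset\mathbb R^D$ be compact and convex, with the initial point translated to $0\in K$. In round $t$, an algorithm plays $z_t\in K$ and then sees $g_t\in\mathbb R^D$. Its regret is

$$\mathrm{Regret}_T=\max_{u\in K}\sum_{t=1}^T\langle g_t,z_t-u\rangle .$$

It is *scale-free* if multiplying all gradients by one positive constant leaves its plays unchanged. Throughout, $C$, $C_0$, $C_1$ and $c$ denote positive universal constants.

Dual averaging with a diagonal denominator starts at $z_1=0$ and plays

$$z_{t+1}=\operatorname*{argmin}_{z\in K}\Big\{\Big\langle\sum_{i\le t}\lambda_ig_i,z\Big\rangle+\frac12\sum_{d=1}^D\alpha_{t,d}z_d^2\Big\}.\tag{1}$$

The weights $\lambda_t>0$ are fixed in advance and satisfy $\lambda_{t+1}/\lambda_t\to1$. Each $\alpha_{t,d}>0$ is a function of $g_{1:t}$ and is non-decreasing in $t$. MADGRAD without momentum takes $\lambda_t\propto\sqrt t$ and $\alpha_{t,d}=(\sum_{i\le t}\lambda_ig_{i,d}^2)^{1/3}+\epsilon$. The dual averaging form of AdaGrad takes constant weights and a square root.

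### 2.2 The Best Regularizer in Hindsight

A *regularizer* is a bounded, lower semi-continuous, convex function $\psi:K\to\mathbb R$. Let $\psi^*(\theta)=\max_{x\in K}\{\langle\theta,x\rangle-\psi(x)\}$. Define the range and the stability of $\psi$ by

$$R(\psi)=\sup_K\psi-\inf_K\psi,\qquad \delta_\psi(g)=\sup_\theta\{\psi^*(\theta+g)+\psi^*(\theta-g)-2\psi^*(\theta)\}.$$

FTRL with regularizer $\psi$ has regret at most $R(\psi)+\sum_t\delta_\psi(g_t)$ (Proposition 1). Our benchmark is the best such bound:

$$\mathrm{OPT}(g_{1:T})=\inf_\psi\Big\{R(\psi)+\sum_{t=1}^T\delta_\psi(g_t)\Big\}.$$

Diagonal quadratics show that $\mathrm{OPT}$ is at most

$$\mathrm{OPT}_{\rm diag}(g_{1:T})=\inf_{\alpha>0}\Big\{\frac12\max_{u\in K}\sum_d\alpha_du_d^2+\sum_{t,d}\frac{g_{t,d}^2}{\alpha_d}\Big\}.$$

On the cube $[-1,1]^D$, the maximum is $\|\alpha\|_1$, and the best $\alpha$ is proportional to AdaGrad's square root. On the unit $\ell_4$ ball, the maximum is $\|\alpha\|_2$, which gives MADGRAD's cube root. These are the two design problems that Manjunath recalls from Defazio and Jelassi [2021].

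### 2.3 A Minimax Rule

Fix a finite family $\mathcal W$ of non-zero linear subspaces with $\mathbb R^D\in\mathcal W$. Give them weights $\mu(W)>0$ that sum to at most 1. Define description lengths and rescaled gradients by

$$B(W)=\log\frac{2}{\mu(W)}+\dim W\cdot\log(5D),\qquad B(g)=\min_{W\ni g}B(W),\qquad \tilde g=\sqrt{B(g)}\,g .$$

Note that $B\ge1$. Our target bound is $P(g_{1:T})=C_0\log D\cdot\mathrm{OPT}(\tilde g_{1:T})$.

A *process* is a random sequence $g_1,\dots,g_n$, with $n\ge0$, on a finite probability space whose outcomes all have positive probability. It is adapted to a filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial, and $\mathbb E_t$ denotes expectation given $\mathcal F_t$. For a history $H$ of gradients with sum $S_H$, define

$$V(H)=\sup\ \mathbb E\Big[\sum_{t=1}^n\min_{z\in K}\langle z,\mathbb E_{t-1}g_t\rangle-\min_{u\in K}\Big\langle u,S_H+\sum_{t=1}^ng_t\Big\rangle-P(H,g_{1:n})\Big],$$

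where the supremum is over all processes.

```
Algorithm 1: Minimax play against the best regularizer
Input: feasible set K, weighted family of subspaces
Initialize H to the empty history
for t = 1, 2, ... do
    Play the point z_t of least Euclidean norm in
        { z in K : <z, g> + V(H, g) <= V(H) for every g in R^D }
    Receive g_t and append it to H
end
```

## 3 Algorithm Implementation

We use two families of subspaces.

1. **The coordinate family.** Take every non-zero coordinate subspace, with $\mu(W)=(2D)^{-\dim W}$. Then $B(g)\le7\|g\|_0\log D$ for $g\ne0$. With this choice, the algorithm depends only on $K$.
2. **The data family.** Given non-zero feature vectors $a_1,\dots,a_N$, give each line $\mathbb Ra_i$ weight $1/(2N)$, and give $\mathbb R^D$ weight $1/2$. A single-example gradient of a linear model is a multiple of some $a_i$, so $B(g)\le\log(20ND)$.

We know of no efficient way to evaluate $V$, and we report no experiments. The results concern which regret guarantees are attainable.

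## 4 Theory

Adaptive regret bounds reduce to martingale inequalities (Foster et al. [2015]). Our difficulty is that each outcome of a process may have its own regularizer, which is determined only at the end.

We overcome this by describing a comparator through a short list of constraints that it satisfies. The list is decoded with the regularizer of the *worst future that is still possible*, so no regularizer has to be encoded. Short descriptions of this kind go back to sample compression (Littlestone and Warmuth [1986]). Selecting them by what can still happen in the tree of outcomes was suggested by the greedy labeling argument of Li et al. [2025] for stochastic probing. We combine descriptions of different lengths by chaining with adaptive truncation (Ossiander [1987]).

### 4.1 Proof of the Scale-Free Regret Bound

Define the width seminorm and the midpoint gap by

$$w(g)=\max_{x,y\in K}\langle g,x-y\rangle,\qquad J_\psi(x,y)=\psi(x)+\psi(y)-2\psi\Big(\frac{x+y}2\Big).$$

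**Proposition 1** (Properties of stability). *For every regularizer $\psi$:*

1. *$\delta_\psi(g)=\sup_{x,y\in K}\{\langle g,x-y\rangle-J_\psi(x,y)\}$. In particular, $\delta_\psi$ is convex, even and non-negative, $\delta_\psi(0)=0$, and $w(g)\le\delta_\psi(g)+2R(\psi)$.*
2. *If $\psi$ is 1-strongly convex with respect to $\|\cdot\|$, then $\delta_\psi(g)\le\|g\|_*^2$.*
3. *FTRL with $\psi$ has regret at most $R(\psi)+\sum_t\delta_\psi(g_t)$.*
4. *If $J_\psi(x,y)\le2a$ and $\delta_\psi(g)\le b\le a$, then $|\langle g,x-y\rangle|\le4\sqrt{ab}$.*

*Proof.* Given in A.1.

Item 1 gives $\delta_{\eta\psi}(\eta g)=\eta\delta_\psi(g)$ for $\eta>0$, so $\mathrm{OPT}$ is positively homogeneous. Also, $\mathrm{OPT}$ ignores zero gradients and does not increase when a gradient is deleted or shrunk.

Call a process *normalized* if $\mathrm{OPT}(\tilde g_{1:n})<1$ at every outcome. Write $\omega'\sim_t\omega$ when two outcomes lie in the same atom of $\mathcal F_t$.

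**Lemma 1.** *Let $X$ range over $N$ real adapted sequences.*

*(a) If their values lie in $[0,\kappa]$, then $\mathbb E\max_X\sum_t(\frac12\mathbb E_{t-1}X_t-X_t)\le\kappa\log N$.*

*(b) For every $\eta>0$,*

$$\mathbb E\max_X\Big\{\Big|\sum_t(X_t-\mathbb E_{t-1}X_t)\Big|-\eta\sum_t(X_t^2+\mathbb E_{t-1}X_t^2)\Big\}\le\frac{\log(2N)}\eta .$$

*Proof.* Given in A.2.

The next lemma is the main step.

**Lemma 2.** *Fix a normalized process and $\kappa\in[1/D,2]$. There is a set of at most $2e^{2/\kappa}$ labels $\gamma$, each with adapted sequences $p_t^\gamma\in K$ and $\Delta_t^\gamma\ge0$, with the following properties.*

*(a) At every outcome, $\sum_t\Delta_t^\gamma\le2$ and $w(g_t)\le4\sqrt{2\Delta_t^\gamma}$.*

*(b) For every $u\in K$ and every outcome $\omega$, there is a label $\gamma$ such that, for every $t$ and at every $\omega'\sim_{t-1}\omega$,*

$$\Delta_t^\gamma\le\kappa\quad\Longrightarrow\quad|\langle u-p_t^\gamma,g_t\rangle|\le8\sqrt{\kappa\Delta_t^\gamma}.$$

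*Proof.* Given in A.3.

**Lemma 3.** *For a normalized process, $M=\sum_t(g_t-\mathbb E_{t-1}g_t)$ satisfies $\mathbb E\,w(M)\le C_1\log D$.*

*Proof.* Given in A.4.

**Theorem 1.** *There is a universal $C_0$ such that, for every $K$, $\mathcal W$ and $\mu$ as in Section 2, Algorithm 1 is well defined and scale-free. For every $T$ and all $g_1,\dots,g_T\in\mathbb R^D$, it satisfies*

$$\mathrm{Regret}_T\le C_0\log D\cdot\inf_\psi\Big\{R(\psi)+\sum_{t=1}^T\delta_\psi\big(\sqrt{B(g_t)}\,g_t\big)\Big\}.$$

*Proof.* We proceed in three steps.

**1. Removing the normalization.** We use a decomposition in the manner of Davis [1970]. Take any process, and let $y_t=\mathrm{OPT}(\tilde g_{1:t})$. This sequence is non-decreasing and starts at $y_0=0$. By Proposition 1, $w(g_t)\le w(\tilde g_t)\le2y_t$.

Say that round $t$ has *level* $k\in\mathbb Z$ if $2^{k-1}\le y_{t-1}\le y_t<2^k$. In a round with no level, either $y_t=0$, or $y_t$ enters some interval $[2^{k-1},2^k)$ for the first time. Note that

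$$\sum_k2^k\,\mathbf 1\{y_n\ge2^{k-1}\}\le4y_n.\tag{2}$$

Hence the widths in rounds with no level sum to at most $8y_n$. After centering, these rounds contribute at most $16\,\mathbb Ey_n$ to $\mathbb E\,w(M)$.

All rounds of level $k$ come strictly after the first time $\tau$ at which $y_\tau\ge2^{k-1}$. Conditionally on an atom of $\mathcal F_\tau$ on which this time exists, the sequence $2^{-k}g_t\mathbf 1\{t\text{ has level }k\}$, $t>\tau$, is a normalized process. By Lemma 3, level $k$ contributes at most $C_1\log D\cdot2^k\Pr(y_n\ge2^{k-1})$.

Summing over $k$ with (2), and choosing $C_0$ large enough, gives

$$\mathbb E\,w(M)\le(16+4C_1\log D)\,\mathbb Ey_n\le\mathbb E\,P(g_{1:n}).\tag{3}$$

**2. Bounding $V$.** For every $u\in K$, since $0\in K$,

$$\sum_t\min_{z\in K}\langle z,\mathbb E_{t-1}g_t\rangle-\Big\langle u,\sum_tg_t\Big\rangle\le-\langle u,M\rangle\le w(M).$$

So (3) gives $V(\emptyset)\le0$. More generally,

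$$-\min_{u\in K}\langle u,S_H\rangle-P(H)\le V(H)\le-\min_{u\in K}\langle u,S_H\rangle .\tag{4}$$

The lower bound comes from the empty process. For the upper bound, minimize over $u$ separately for the history and for the process, and use $P(H,g_{1:n})\ge P(g_{1:n})$ and $V(\emptyset)\le0$. In particular, $V$ is finite.

**3. Playing the game.** Draw $g$ from a distribution on a finite set $G$, and continue with a nearly optimal process for $V(H,g)$. After padding with zero gradients to a common length, this is a process. Therefore

$$\min_{z\in K}\mathbb E\big[\langle z,g\rangle+V(H,g)\big]\le V(H).$$

By the minimax theorem, some $z\in K$ satisfies $\langle z,g\rangle+V(H,g)\le V(H)$ for all $g\in G$. By compactness of $K$, some $z$ satisfies this for all $g\in\mathbb R^D$. The set in Algorithm 1 is thus non-empty, compact and convex.

Since $V$ is positively homogeneous, rescaling $H$ leaves this set unchanged, so the algorithm is scale-free. Finally, telescoping and (4) give

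$$\sum_{t=1}^T\langle z_t,g_t\rangle\le V(\emptyset)-V(g_{1:T})\le\min_{u\in K}\Big\langle u,\sum_tg_t\Big\rangle+P(g_{1:T}).\qquad\square$$

### 4.2 Consequences

**Corollary 1.** *With the coordinate family, if every gradient is $s$-sparse, then*

$$\mathrm{Regret}_T\le C\sqrt s\,\log^{3/2}D\cdot\mathrm{OPT}(g_{1:T}).$$

*For arbitrary gradients, every norm, and every regularizer $\psi$ that is 1-strongly convex in that norm, the same algorithm satisfies*

$$\mathrm{Regret}_T\le C\log^{3/2}D\,\Big(R(\psi)\sum_t\|g_t\|_0\|g_t\|_*^2\Big)^{1/2}.$$

*With the data family, if every gradient is a multiple of some $a_i$, then*

$$\mathrm{Regret}_T\le C\log D\sqrt{\log(ND)}\cdot\mathrm{OPT}(g_{1:T}).$$

*Proof.* Insert the bounds on $B$ from Section 3. The first and third claims follow from homogeneity and monotonicity of $\mathrm{OPT}$. For the second, use $\delta_{\psi/\eta}(\tilde g)\le\eta B(g)\|g\|_*^2$ and optimize over $\eta$. $\square$

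A gradient bound tells an algorithm one set that contains the gradients. For sparse gradients, advance knowledge of any such set is worth little.

**Corollary 2.** *Let $\mathcal X$ be a bounded set of $s$-sparse vectors with $0\in\mathcal X=-\mathcal X$. Let $\mathcal V$ be the minimax $T$-round regret on $K$ of algorithms that know $T$ and know that all gradients lie in $\mathcal X$. On every sequence in $\mathcal X^T$, Algorithm 1 with the coordinate family has regret at most $C\sqrt s\log^{3/2}D\cdot\mathcal V$.*

*Proof.* It suffices to show $\mathrm{OPT}\le3\mathcal V$. We build a regularizer from martingales, following the idea of Srebro et al. [2011]. Let $\sigma(\theta)=\max_{u\in K}\langle\theta,u\rangle$, and define

$$F(\theta)=\sup\ \mathbb E\Big[\sigma\Big(\theta+\sum_{t\le\tau}\varepsilon_tv_t\Big)-\frac{\tau\mathcal V}T\Big].$$

Here the $\varepsilon_t$ are independent uniform signs. The supremum is over bounded stopping times $\tau\ge0$ and over vectors $v_t\in\mathcal X$ that depend only on earlier signs.

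Against the gradients $-\varepsilon_tv_t\mathbf 1\{t\le\tau\}$, every algorithm has expected loss zero. So the sum over a block of $T$ steps has expected $\sigma$-value at most $\mathcal V$, conditionally on the past. Adding over the blocks that are started gives $\mathbb E\,\sigma(\sum_{t\le\tau}\varepsilon_tv_t)\le\mathcal V\,\mathbb E\lceil\tau/T\rceil$. Thus $F$ is convex and $\sigma\le F\le\sigma+\mathcal V$.

It follows that $\psi=F^*$ has domain $K$ and range at most $\mathcal V$. Taking a first step $\pm g$ with $g\in\mathcal X$ shows that

$$F(\theta)\ge\tfrac12\big(F(\theta+g)+F(\theta-g)\big)-\mathcal V/T.$$

Hence $\delta_\psi(g)\le2\mathcal V/T$ on $\mathcal X$. $\square$

Momentum can be added by the argument of Nesterov and Shikhman [2015] and Cutkosky [2019].

**Corollary 3.** *Let $f(x)=\mathbb Ef(x,\xi)$, where $\xi$ takes finitely many values and each $f(\cdot,\xi)$ is convex on $\mathbb R^D$. Fix weights $\lambda_t>0$, and set $\Lambda_t=\sum_{i\le t}\lambda_i$ and $c_t=\lambda_t/\Lambda_t$. Let $x_t=(1-c_t)x_{t-1}+c_tz_t$, where Algorithm 1 plays $z_t$ and receives $\lambda_tg_t$. Here $g_t\in\partial f(x_t,\xi_t)$ is a fixed choice of subgradient at a fresh sample. Then*

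$$\mathbb Ef(x_T)-\min_Kf\le\frac{C_0\log D}{\Lambda_T}\,\mathbb E\,\mathrm{OPT}(\lambda_1\tilde g_1,\dots,\lambda_T\tilde g_T).$$

*Proof.* Let $u$ minimize $f$ on $K$, and let $e_t=f(x_t)-f(u)$. Since $\lambda_t(x_t-z_t)=\Lambda_{t-1}(x_{t-1}-x_t)$, convexity gives

$$\Lambda_te_t-\Lambda_{t-1}e_{t-1}\le\lambda_t\langle\mathbb E_{t-1}g_t,z_t-u\rangle.$$

Sum over $t$, take expectations, and apply Theorem 1. $\square$

### 4.3 Lower Bounds

Both lower bounds use variants of tree codes (Schulman [1996]). Take a complete tree whose internal nodes have depths $p=1,\dots,n$, and give each internal node a word in $[q]^s$. Two leaves *agree at $(p,i)$* if depth $p$ is strictly below their last common ancestor and the words of their depth-$p$ ancestors have the same $i$th letter.

**Lemma 4.** *(a) If the tree is $b$-ary and $b^{2n}(en/q)^s\le1$, the words can be chosen so that any two leaves have fewer than $s$ agreements.*

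*(b) Let $\ell$ be sufficiently large and $s\le2^{3\sqrt\ell}$. Take a binary tree with consecutive levels $j=0,\dots,\ell-1$, where level $j$ has $2^js\ell$ depths, each of weight $2^{-j}$. With $q\le2^{3\ell}$, the words can be chosen so that the agreements of any two leaves have total weight at most $61s$.*

*Proof.* Given in A.5.

**Theorem 2.** *Let $D$ be sufficiently large and $1\le s\le D^{1/4}$. There is a polytope $K\subset\mathbb R^D$ on which every algorithm, even a randomized one, has positive expected regret at least*

$$c\sqrt{s\log D}\cdot\mathrm{OPT}_{\rm diag}(g_{1:T})$$

*for some sequence of $s$-sparse gradients. If $s\le2^{\sqrt{\log_2D}}$, the factor improves to $c\sqrt s\log D$.*

*Proof.* Consider a binary tree with $nsq\le D$ and depth weights $\rho_p\in(0,1]$ whose sum is an integer $m$. Suppose that the agreements of any two leaves have total weight at most $As$. We prove a factor of $\sqrt{m/(40(A+2))}$.

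Index coordinates by triples (depth, position, letter). For a node $v$, let $a_v$ be the indicator of the $s$ coordinates named by its word. Call its two outgoing edges *quiet* and *spike*. For a leaf $\pi$, let $u_\pi=\frac1s\sum_v\rho_{\mathrm{depth}(v)}a_v$, summed over the ancestors where $\pi$ takes the quiet edge. Let $K$ be the convex hull of all $u_\pi$. The all-spike leaf shows that $0\in K$.

The adversary walks down the tree. At a node $v$ of depth $p$, it plays $-a_v/m$ as long as $\langle\mathbb Ez_t,a_v\rangle<\rho_p/2$, for at most $m$ rounds. If all $m$ rounds are played, it takes the quiet edge. Otherwise it plays $2a_v$ once and takes the spike edge. The resulting sequence is deterministic.

Let $\pi$ be the final leaf. At a quiet node, the algorithm has expected loss at least $-\rho_p/2$, while $u_\pi$ has loss $-\rho_p$. At a spike node, the algorithm has expected loss at least $\rho_p/2$, while $u_\pi$ has loss $0$. The expected regret is therefore at least $m/2$.

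We next bound $\mathrm{OPT}_{\rm diag}$. Squared gradients sum to at most $5$ on each coordinate of a spike node, and to $1/m$ on each coordinate of a quiet node. For $h>0$, set $\alpha_d=hs/\rho_p$ on spike coordinates of depth $p$, and $\alpha_d=hs/(m\rho_p)$ on all other coordinates of that depth. Then $\sum_{t,d}g_{t,d}^2/\alpha_d\le5m/h$.

The support of any $u_{\pi'}$ contains spike coordinates of $\pi$ only at the last common ancestor of the two leaves or at agreements. Hence $\sum_d\alpha_du_{\pi',d}^2\le h(1+A)+h$. Optimizing over $h$ gives $\mathrm{OPT}_{\rm diag}\le\sqrt{10(A+2)m}$, which proves the stated factor.

For the first claim, use Lemma 4(a) with $\ell=\lfloor\frac1{24}\log_2D\rfloor$, $n=m=s\ell$, $\rho_p=1$, $q=3n4^\ell$ and $A=1$. Here $nsq\le s^364^\ell\le D$. For the second, use Lemma 4(b) with $\ell=\lfloor\frac15\log_2D\rfloor$, $m=s\ell^2$ and $A=61$. Here $nsq\le2^{4\ell}s^2\ell\le D$. $\square$

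**Theorem 3.** *For sufficiently large $D$, there is a polytope $K\subset\mathbb R^D$ on which every algorithm of the form (1) has positive regret at least*

$$c\,(D/\log D)^{1/8}\cdot\mathrm{OPT}_{\rm diag}(g_{1:T})$$

*for some sequence of 1-sparse gradients.*

*Proof.* Apply Lemma 4(a) with $b=n$, $s=2n\lceil\log_2n\rceil$ and $q=6n$. Take the largest $n$ with $n^2sq\le D$, so that $n$ is of order $(D/\log D)^{1/4}$.

Index coordinates by (depth, position, letter, child). The word of a node then names $n$ disjoint blocks of $s$ coordinates, one for each child. Let $u_\pi$ be the indicator of the $n$ blocks selected along the path to leaf $\pi$. Let $K$ be the convex hull of the boxes $\{x:|x_d|\le u_{\pi,d}\text{ for all }d\}$. Shrinking a coordinate toward zero keeps a point in $K$.

First suppose that all $\lambda_t=1$. At each node on its path, the adversary probes the $ns$ coordinates of that node by playing $e_d$ and then $-e_d$. Let $\beta_d$ be the denominator in coordinate $d$ just after $e_d$ is received. The algorithm plays $0$ and then $-\min\{1,1/\beta_d\}e_d$, so it loses $\min\{1,1/\beta_d\}$. Put $b_d=\min\{\beta_d,2n\}$. The adversary moves to the child whose block has the largest sum of $b_d$.

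On reaching a leaf $\pi$, the adversary plays $-b_de_d/(4n^2)$ exactly $4n^2$ times for each selected coordinate $d$. When the gradient sum in that coordinate is $-r$, the minimizer in (1) has $z_d\le r/\beta_d\le r/b_d$, because denominators never decrease. The algorithm thus gains at most $b_d/2$, while $u_\pi$ gains $b_d$. Therefore

$$\mathrm{Regret}_T\ge\sum_{d\text{ probed}}\Big(\min\{1,1/\beta_d\}+\frac{b_d}{2n}\Big)\ge\frac{n^2s}{\sqrt n}.$$

Squared gradients sum to at most $3$ on each probed coordinate. Choose $\alpha_d=2n$ on coordinates that were probed but not selected, and $\alpha_d=2$ elsewhere. The support of any $u_{\pi'}$ contains at most $2s$ coordinates of the first kind. Each of the two terms in $\mathrm{OPT}_{\rm diag}$ is then at most $3ns$, which gives a factor of $\sqrt n/6$.

For general weights, note that the construction uses a fixed number of rounds. Play zero gradients until all weights in the next window of that length have ratio arbitrarily close to 1 with one value $\lambda$. Then run the construction with denominators divided by $\lambda$, multiplying each gradient by $\lambda/\lambda_t$. The iterates are those analyzed above, and both estimates change by arbitrarily small amounts. $\square$

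## 5 Conclusion

On every compact convex set, a scale-free algorithm matches the FTRL bound of the best regularizer in hindsight within $O(\sqrt s\log^{3/2}D)$ on $s$-sparse gradients. For constant $s$, the best worst-case factor lies between orders $\log D$ and $\log^{3/2}D$, while algorithms of the form (1) can lose a power of $D$. It remains to close this gap, to identify sets on which the guarantee can be attained efficiently, and to treat unbounded domains.

## References

A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

A. Cutkosky. Adaptive online learning with varying norms. arXiv:2002.03963, 2020.

B. Davis. On the integrability of the martingale square function. *Israel Journal of Mathematics*, 8, 1970.

A. Defazio and S. Jelassi. Adaptivity without compromise: A momentumized, adaptive, dual averaged gradient method for stochastic optimization. arXiv:2101.11075, 2021.

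J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

D. Foster, S. Kale, M. Mohri, and K. Sridharan. Parameter-free online learning via model selection. *NIPS*, 2017.

D. Foster, A. Rakhlin, and K. Sridharan. Adaptive online learning. *NIPS*, 2015.

D. Foster, A. Rakhlin, and K. Sridharan. ZigZag: A new approach to adaptive online learning. *COLT*, 2017.

V. Gupta, T. Koren, and Y. Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.

J. Li, Y. Liu, and Y. Zhang. Adaptivity gaps for stochastic probing with subadditive functions. 2025.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

S. Manjunath. A scale-free MADGRAD regret bound. Boston University.

H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010. arXiv:1002.4908.

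Yu. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications*, 165(3), 2015.

F. Orabona and D. Pál. Scale-free algorithms for online linear optimization. arXiv:1502.05744, 2015.

M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15(3), 1987.

L. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 42(6), 1996.

N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.

S. Xie, T. Wang, S. Reddi, S. Kumar, and Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.

## A Appendix

### A.1 Proof of Proposition 1

1. Write $\psi^*(\theta+g)+\psi^*(\theta-g)$ as a maximum over $x,y\in K$, and exchange the suprema. By Fenchel duality, $\sup_\theta\{\langle\theta,x+y\rangle-2\psi^*(\theta)\}=2\psi(\frac{x+y}2)$. This proves the formula. The other claims follow because $J_\psi$ is symmetric, vanishes at $x=y$, and lies in $[0,2R(\psi)]$.

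2. Strong convexity gives $J_\psi(x,y)\ge\frac14\|x-y\|^2$. Apply item 1.

3. Let $\theta_t=-\sum_{i\le t}g_i$. FTRL plays $z_t\in\partial\psi^*(\theta_{t-1})$, so
$$\langle z_t,g_t\rangle\le\psi^*(\theta_{t-1}+g_t)-\psi^*(\theta_{t-1})\le\delta_\psi(g_t)+\psi^*(\theta_{t-1})-\psi^*(\theta_t).$$
Sum over $t$, using $\psi^*(0)=-\inf\psi$ and $\psi^*(\theta_T)\ge\langle\theta_T,u\rangle-\psi(u)$.

4. For a positive integer $k$, a second difference with step $kg$ is a sum of $k^2$ second differences with step $g$. So $\delta_\psi(kg)\le k^2b$, and item 1 gives $|\langle g,x-y\rangle|\le kb+2a/k$. Take $k=\lceil\sqrt{a/b}\rceil\le2\sqrt{a/b}$, or let $k\to\infty$ if $b=0$. $\square$

### A.2 Proof of Lemma 1

Both parts are standard. By Jensen's inequality, if $N$ random variables satisfy $\mathbb Ee^{Y}\le1$, then $\mathbb E\max Y\le\log N$.

For (a), the inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives

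$$\mathbb E_{t-1}\exp\big((\tfrac12\mathbb E_{t-1}X_t-X_t)/\kappa\big)\le1.$$

Iterate over $t$.

For (b), let $X_t'$ be a conditionally independent copy of $X_t$ given $\mathcal F_{t-1}$, and let $Y=\eta(X_t-X_t')$. Since $\eta^2(X_t^2+X_t'^2)\ge Y^2/2$, Jensen's inequality and symmetry give

$$\mathbb E_{t-1}e^{\eta(X_t-\mathbb E_{t-1}X_t)-\eta^2(X_t^2+\mathbb E_{t-1}X_t^2)}\le\mathbb E_{t-1}e^{Y-Y^2/2}=\mathbb E_{t-1}\big[e^{-Y^2/2}\cosh Y\big]\le1 .$$

Iterate over $t$, for both $X$ and $-X$. $\square$

### A.3 Proof of Lemma 2

For each outcome $\omega$, choose a regularizer $\psi_\omega:K\to[0,1]$ with $\sum_t\delta_{\psi_\omega}(\tilde g_t(\omega))\le1$.

**Cells.** For $W\in\mathcal W$, define a seminorm on the span of $K$ by

$$\|x\|_W=\sup\{\langle x,g\rangle:g\in W,\ w(g)\le1\}.$$

It factors through a space of dimension at most $\dim W$, and $K$ lies in its unit ball. By the volume bound, $K$ is covered by at most $(5D)^{\dim W}$ closed balls of radius $1/(2D)$. Call their intersections with $K$ the *cells of $W$*, and give each such cell $Q$ the length $B(Q)=B(W)$. Cells are compact and convex, and

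$$\sum_Qe^{-B(Q)}\le\frac12,\qquad|\langle x-y,g\rangle|\le\frac{w(g)}D\quad\text{for }g\in W\text{ and }x,y\text{ in one cell of }W.\tag{5}$$

**Labels.** A label is a possibly empty sequence of cells $Q_1,\dots,Q_k$ with non-empty intersection and total length at most $2/\kappa$. By (5), the sum of $e^{-\text{total length}}$ over all sequences of cells is at most 2. Hence there are at most $2e^{2/\kappa}$ labels. For a given label, write

$$K_j=K\cap Q_1\cap\dots\cap Q_j,\qquad\beta_j=\sum_{i\le j}B(Q_i),\qquad0\le j\le k.$$

**The potential.** For a non-empty compact convex $S\subseteq K$, define

$$\Psi_t(S)(\omega)=\max_{\omega'\sim_t\omega}\Big\{\sum_{i>t}\delta_{\psi_{\omega'}}(\tilde g_i(\omega'))+\min_S\psi_{\omega'}\Big\}.$$

This quantity is $\mathcal F_t$-measurable and lies in $[0,2]$. It is non-increasing in $t$, and it can only increase when $S$ shrinks.

**Decoding a label.** Let $j_t=\max\{j:\Psi_t(K_j)\ge\kappa\beta_j\}$. This index exists because $\beta_0=0$. It is adapted and non-increasing in $t$. Set

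$$\Delta_t=\Psi_{t-1}(K_{j_{t-1}})-\Psi_t(K_{j_{t-1}})\ge0 .$$

Since $K_{j_{t-1}}\subseteq K_{j_t}$, we have $\Delta_t\le\Psi_{t-1}(K_{j_{t-1}})-\Psi_t(K_{j_t})$. Telescoping gives $\sum_t\Delta_t\le2$.

On each atom of $\mathcal F_t$, fix an outcome $\omega^*$ that attains $\Psi_t(K_{j_{t-1}})$. Write $\phi=\psi_{\omega^*}$, and let $p_t$ minimize $\phi$ over $K_{j_{t-1}}$. The gradient $g_t$ is constant on this atom, and $\omega^*$ also competes in the maximum defining $\Psi_{t-1}$. Therefore

$$\delta_\phi(\tilde g_t)\le\Delta_t.\tag{6}$$

Proposition 1, item 4, with $a=2$ and $b=\Delta_t$, gives $w(g_t)\le w(\tilde g_t)\le4\sqrt{2\Delta_t}$. This proves (a).

**Encoding a comparator.** Fix $u$ and $\omega$. We build a label from cells that contain $u$. Given $Q_1,\dots,Q_j$, associate with each cell $Q\ni u$ the set

$$T(Q)=\{t\in\{0,\dots,n\}:\Psi_t(K_j\cap Q)(\omega)\ge\kappa(\beta_j+B(Q))\}.$$

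Each $T(Q)$ is an initial segment, so the largest contains all the others. If all are empty, stop. Otherwise let $Q_{j+1}$ be a cell with the largest $T(Q)$. In that case $\kappa\beta_{j+1}\le2$, so the construction terminates with a valid label.

Suppose that $j_t(\omega)=j$ for this label. Then $t$ lies in none of the sets $T(Q)$ considered at stage $j$, since otherwise we would have $j_t(\omega)\ge j+1$. Also $\Psi_t(K_j)\ge\kappa\beta_j$. Thus, on the whole $\mathcal F_t$-atom of $\omega$,

$$\Psi_t(K_{j_t}\cap Q)<\Psi_t(K_{j_t})+\kappa B(Q)\qquad\text{for every cell }Q\ni u.\tag{7}$$

**Accuracy.** Fix $t$ and an outcome $\omega'\sim_{t-1}\omega$ at which $\Delta_t\le\kappa$. Evaluate everything at $\omega'$, and write $S=K_{j_{t-1}}$. Choose $W\ni g_t$ with $B(W)=B(g_t)$, and a cell $Q$ of $W$ that contains $u$. Let $y$ minimize $\phi$ over $S\cap Q$, which contains $u$.

Testing the maximum in $\Psi_{t-1}(S\cap Q)$ at $\omega^*$, and then applying (7) at time $t-1$, gives

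$$\phi(y)-\phi(p_t)\le\Psi_{t-1}(S\cap Q)-\Psi_t(S)\le\Delta_t+\kappa B(g_t)\le2\kappa B(g_t).$$

The midpoint of $y$ and $p_t$ lies in $S$, where $p_t$ minimizes $\phi$. So $J_\phi(y,p_t)\le\phi(y)-\phi(p_t)$. By (6) and Proposition 1, item 4, with $a=\kappa B(g_t)$ and $b=\Delta_t$,

$$\sqrt{B(g_t)}\,|\langle y-p_t,g_t\rangle|\le4\sqrt{\kappa B(g_t)\Delta_t}.$$

Finally, (5), part (a) and $\kappa\ge1/D\ge2/D^2$ give $|\langle u-y,g_t\rangle|\le4\sqrt{\kappa\Delta_t}$. The triangle inequality proves (b). $\square$

### A.4 Proof of Lemma 3

Take a $1/4$-net $\mathcal N\subset K$ in the norm with unit ball $K-K$, with $|\mathcal N|\le9^D$. Then $w(M)\le2\max_{u\in\mathcal N}|\langle u,M\rangle|+\frac12w(M)$, so

$$w(M)\le4\max_{u\in\mathcal N}|\langle u,M\rangle|.\tag{8}$$

Let $L=\lceil\log_2D\rceil$ and $\kappa_j=2^{1-j}$. Apply Lemma 2 at each scale $\kappa_j$, $0\le j\le L$. For a label $\gamma$ of scale $j$, define

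$$r_{j,t}^\gamma=\min\{\Delta_t^\gamma,\kappa_j\},\qquad Z_j=\max_\gamma\sum_t\big(r_{j,t}^\gamma+\mathbb E_{t-1}r_{j,t}^\gamma\big).$$

Lemma 1(a) and $\sum_tr_{j,t}^\gamma\le2$ give

$$\mathbb EZ_j\le2\kappa_j\log(2e^{2/\kappa_j})+6\le14.$$

Set $r_{j,t}=0$ and $Z_j=0$ for $j=-1$ and $j=L+1$.

**Decomposition.** Fix a tuple $(\gamma_0,\dots,\gamma_L,u)$ of labels and a net point, and suppress the index $t$. Let $f=\langle u,g\rangle$, $f_j=\langle p^{\gamma_j},g\rangle$ and $f_{-1}=0$. Let $I_j$ be the indicator that $\Delta^{\gamma_i}\le\kappa_i$ for all $i\le j$. Since $\kappa_0=2$, we have $I_0=1$. Define

$$X_j=I_j(f_j-f_{j-1})\quad(0\le j\le L),\qquad X_{L+1}=I_L(f-f_L),$$

$$Y_j=(I_{j-1}-I_j)(f-f_{j-1})\quad(1\le j\le L).$$

Telescoping up to the first vanishing indicator shows that

$$f=\sum_{j=0}^{L+1}X_j+\sum_{j=1}^LY_j.\tag{9}$$

For $j\le L$, the sequence $X_j$ depends only on $\gamma_0,\dots,\gamma_j$. The number $N_j$ of such sequences therefore satisfies

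$$\log(2N_j)\le(j+2)\log2+2^{j+1}\le2^{j+2}=8/\kappa_j.$$

The bound $8/\kappa_j$ also holds for $j=L+1$, because $2^{L+2}+D\log9\le2^{L+3}$. Let $\Xi_j$ be the maximum in Lemma 1(b) over the sequences $X_j$, with $\eta=1/(14\kappa_j)$. Then $\mathbb E\,\Xi_j\le112$.

**Bounding the terms.** Now fix $\omega$ and $u\in\mathcal N$, and choose each $\gamma_j$ by Lemma 2(b). At every $\omega'\sim_{t-1}\omega$, the terms of round $t$ satisfy

$$|X_j|\le14\sqrt{\kappa_j(r_j+r_{j-1})},\qquad|Y_j|\le16r_j.\tag{10}$$

Indeed, for $j\ge1$, Lemma 2(b) gives $|X_j|\le8\sqrt{\kappa_jr_j}+8\sqrt{2\kappa_jr_{j-1}}$, and Cauchy–Schwarz applies with $8\sqrt3<14$. For $j=0$, use $|f_0|\le w(g)$ and Lemma 2(a). If $Y_j\ne0$, then $r_j=\kappa_j$ and $|Y_j|\le8\kappa_{j-1}=16\kappa_j$.

Because (10) holds on the whole atom, it controls both the realized terms and their conditional expectations at $\omega$. Center (9) with the tuple held fixed, sum over $t$, and evaluate at $\omega$. This gives

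$$|\langle u,M\rangle|\le\sum_{j=0}^{L+1}\big(\Xi_j+14(Z_j+Z_{j-1})\big)+16\sum_{j=1}^LZ_j .$$

The right side does not depend on $u$, and its expectation is at most $504(L+2)+224L$. Together with (8), this proves the lemma. $\square$

### A.5 Proof of Lemma 4

(a) Choose all letters independently and uniformly. Two fixed leaves have at least $s$ agreements with probability at most $\binom{ns}sq^{-s}\le(en/q)^s$. There are fewer than $b^{2n}$ pairs of leaves, so a union bound applies.

(b) Let $k=\lceil2\log_2\ell\rceil$. A letter consists of components $r=0,\dots,k$, where component $r$ has

$$b_r=\Big\lceil\frac{\ell}{(r+1)^2}+\log_2(2^rs\ell)\Big\rceil$$

bits. For large $\ell$, these total at most $3\ell$ bits. At a node in level $j\ge r$, component $r$ is a uniformly random function of the branching decisions made above that node in levels $0,\dots,j-r$. These functions are independent across depths, positions and components. Components with $r>j$ are zero.

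Fix $j$ and $r\le\min\{j,k\}$, and two leaves that separate in a level at most $j-r$. Level $j$ has at most $2^js^2\ell$ pairs (depth, position) below their separation. At each one, their $r$th components coincide independently with probability $2^{-b_r}$. With $a=5(r+1)^22^{j-r}s$, the probability of at least $a$ coincidences is at most

$$\Big(\frac{e\,2^js^2\ell}{a\,2^{b_r}}\Big)^a\le2^{-5\cdot2^{j-r}s\ell}.$$

This event depends only on the decisions of the two leaves in levels at most $j-r$. There are at most $2^{4\cdot2^{j-r}s\ell}$ such pairs of decision sequences. A union bound over them, and over $j$ and $r$, gives failure probability at most $\ell^22^{-\ell}<1$.

Fix a successful choice, and take two leaves that separate in level $i$. In each level $j\ge i$, use the component $r=\min\{j-i,k\}$. The agreements in that level have weight at most $5(r+1)^22^{-r}s$. For large $\ell$, the total weight is therefore at most

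$$5s\sum_{r\ge0}(r+1)^22^{-r}+5s\ell(k+1)^22^{-k}\le61s.\qquad\square$$
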